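# Synthesizing safe coalition strategies: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a parameterized concurrent game, a coalition of agents must stay within a set of safe vertices without knowing its own size. Bertrand, Bouyer and Majumdar proved that, when edges are labelled by deterministic finite automata, deciding whether this is possible is in EXPSPACE and PSPACE-hard. They also showed that winning strategies can be synthesized in exponential space, and that exponential memory is sufficient and sometimes necessary. We give a short, self-contained proof of this theorem. It uses no auxiliary game, no quantified Boolean formulas and no prime numbers, and PSPACE-hardness comes from a game with a single round. As a supplement, we combine our two lower-bound constructions to show that the problem is EXPSPACE-complete on general, possibly non-deterministic, arenas.

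## 1 Introduction

**Context.** A distributed protocol is often expected to work for any number of participants, none of whom is told that number. Parameterized concurrent games [1] model this situation; see also the thesis [7]. In each round every agent picks an action, and together the actions spell a word. The play then follows an edge whose label, a regular language, contains that word. The agents observe the visited vertices, and may learn something about their number $k$ from them.

For example, let the environment choose a bit $b$, subject to $k\neq 2+b$, and move to a vertex that reveals $b$. Later, Agent 2 must play a bit $y$, and the coalition loses if $k=2+y$. The only way to win for all $k$ is to remember $b$ and play $y=b$.

**Earlier work.** For one agent with a reachability objective against all the others, the problem is PSPACE-complete [1], and antichain algorithms are given in [4]. For a coalition with a reachability objective, PSPACE-completeness is known for repeated games, which correspond to certain three-vertex arenas [3].

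Our subject is the theorem of Bertrand, Bouyer and Majumdar [2] on coalitions with a safety objective, stated below as Theorem 2. We know of no proof other than theirs. It unfolds the arena into a tree and defines a second game on that tree. A loop-removing map and a bijection with tree nodes show that the two games are equivalent. The second game is solved by a product automaton, and the tree is then turned into a memory structure. PSPACE-hardness is obtained from quantified Boolean formulas, with truth values encoded by the divisibility of $k$ by primes. The memory lower bound uses primes as well.

**Contribution.** We prove the whole theorem from the definitions and Savitch's theorem.

- *Upper bounds.* We keep two ideas of [2]: erasing loops, and running the edge automata in parallel. We use loop erasure directly as the memory update. One induction then replaces the tree game, its equivalence with the original game, and the separate construction of the memory.
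- *Memory lower bound.* We repeat the example above $n$ times, which forces $2^n$ different moves at a single vertex. Only the values $k\le 2n+1$ matter. This family uses non-deterministic arenas, as the theorem allows; the family in [2] is deterministic.
- *PSPACE-hardness.* A single move of the coalition is an infinite word, so it can list the entire run of a Turing machine. One round on a deterministic arena suffices to check that run. No alternation or reasoning about knowledge is involved.

Checking a computation with one small automaton per tape cell is a classical idea, found in work on automata intersection [6] and on 1-safe Petri nets (see [5]). Edges that record a bit by excluding one value of $k$ already occur, to our recollection, in the hardness proofs of [1].

The proof of the theorem is Section 3. Section 4 is not needed for it, and closes the complexity gap left open in [2].

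## 2 Game setting

For a word $w$, we write $w[j]$ for its $j$-th letter ($j\geq1$) and $w_{\le k}$ for its prefix of length $k$.

**Definition 1.** A *parameterized arena* consists of a finite set $V$ of vertices, a finite alphabet $\Sigma$ of actions, and regular languages $\Delta(v,v')\subseteq\Sigma^+$ for $v,v'\in V$. It must be *complete*: $\bigcup_{v'}\Delta(v,v')=\Sigma^+$ for every $v$. It is *deterministic* if each of these unions is disjoint.

A missing edge has label $\emptyset$. A *sink* is a vertex whose only edge is a loop labelled $\Sigma^+$. As in [2], labels are given by complete deterministic finite automata (DFAs). A *safety game* is an arena together with an initial vertex $v_0$ and a set $S\subseteq V$ of safe vertices.

**Histories and strategies.** A *history* is a word $h\in v_0V^*$, and $\mathrm{last}(h)$ is its last vertex. A *coalition strategy* $\sigma$ maps histories to $\Sigma^\omega$: after $h$, Agent $j$ plays $\sigma(h)[j]$. For a number $k\ge1$ of agents, the history $v_0\dots v_r$ is *$k$-consistent* with $\sigma$ if

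$$\sigma(v_0\dots v_j)_{\le k}\in\Delta(v_j,v_{j+1})\qquad\text{for all }0\le j<r.$$

This notion makes sense as soon as $\sigma$ is defined on the proper prefixes of the history. Prefixes of $k$-consistent histories are $k$-consistent.

The strategy is *winning* if, for every $k\geq 1$, every $k$-consistent history ends in $S$. By completeness, each such history extends to an infinite play. So this is the same as asking that all plays stay in $S$.

**Finite memory.** A strategy *with memory $M$* is given by an element $\mu_0\in M$ and maps $\mathrm{upd}:M\times V\to M$ and $\mathrm{next}:M\times V\to\Sigma^\omega$, through

$$\mu(v_0)=\mu_0,\qquad \mu(hv)=\mathrm{upd}(\mu(h),v),\qquad \sigma(h)=\mathrm{next}(\mu(h),\mathrm{last}(h)).$$

**The safety coalition problem.** The problem is to decide whether a given safety game has a winning coalition strategy.

**Theorem 2** (Bertrand, Bouyer, Majumdar [2]).

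1. The safety coalition problem belongs to EXPSPACE.
2. If a winning strategy exists, then one with exponential memory can be computed in exponential space.
3. Exponential memory is necessary in general.
4. The problem is PSPACE-hard.

As in [2], the bound in item 2 is on working space. The output describes each move as an ultimately periodic word, and this description may be doubly exponentially long.

## 3 Solving the safety coalition problem

We first reduce strategies to tables with finitely many rows. We then search for a table one column at a time, which gives items 1 and 2. Two small games give items 3 and 4.

### 3.1 Histories without repetition

Let $P$ be the set of histories in which no vertex occurs twice. Each is a prefix of an ordering of $V$ that starts with $v_0$, so $|P|\le|V|!$. A *table* is a map $\tau:P\to\Sigma^\omega$. It is *safe* if, for every $k\geq 1$, every $p\in P$ that is $k$-consistent with $\tau$ ends in $S$.

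**Lemma 3.** The restriction of a winning strategy to $P$ is a safe table. Conversely, if $\tau$ is a safe table, then the following strategy $\sigma$ with memory $P$ is winning:

$$\mu_0=v_0,\qquad \mathrm{upd}(p,v)=\text{the shortest prefix of }pv\text{ ending in }v,\qquad \mathrm{next}(p,v)=\tau(p).$$

*Proof.* The first claim holds by definition. For the second, note that $\mathrm{upd}$ takes its values in $P$, and that $\mu(h)$ ends in the same vertex as $h$. It therefore suffices to show that if $h$ is $k$-consistent with $\sigma$, then $\mu(h)$ is $k$-consistent with $\tau$.

This is trivial for $h=v_0$. Let $hv$ be $k$-consistent with $\sigma$, and put $p=\mu(h)$. By induction, $p$ is $k$-consistent with $\tau$. Moreover,

$$\tau(p)_{\le k}=\sigma(h)_{\le k}\in\Delta(\mathrm{last}(p),v).$$

Hence $pv$ is $k$-consistent with $\tau$, and so is its prefix $\mu(hv)$. ∎

### 3.2 Existence of a safe table

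A table $\tau$ is the same thing as a sequence of *columns* $\alpha_1,\alpha_2,\dots\in\Sigma^P$, where $\alpha_k(p)=\tau(p)[k]$.

A *configuration* $c$ assigns to each pair $(p,v)\in P\times V$ a state of the DFA for $\Delta(\mathrm{last}(p),v)$. Let $c_0$ consist of the initial states. For a column $\alpha$, let $c\cdot\alpha$ be the configuration obtained when each component $(p,v)$ reads the letter $\alpha(p)$. Call $c$ *bad* if there is $v_0\dots v_r\in P$ with $v_r\notin S$ such that $c(v_0\dots v_j,v_{j+1})$ is accepting for all $j<r$.

Form a graph on the configurations, with an edge $c\xrightarrow{\alpha}c\cdot\alpha$ whenever $c\cdot\alpha$ is not bad. A configuration is *live* if an infinite path starts from it.

**Lemma 4.** The safe tables are exactly the labels of the infinite paths from $c_0$. Liveness can be decided in space exponential in the size of the game.

*Proof.* Let $\tau$ have columns $\alpha_1,\alpha_2,\dots$. Component $(p,v)$ of $c_0\cdot\alpha_1\cdots\alpha_k$ is accepting if and only if $\tau(p)_{\le k}\in\Delta(\mathrm{last}(p),v)$. So this configuration is bad if and only if some history in $P$ that is $k$-consistent with $\tau$ ends outside $S$. This proves the first claim.

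Configurations and columns have exponentially many bits, and badness is tested by going through $P$. The graph is finite, so $c$ is live if and only if it reaches a cycle. To test this, guess a configuration $d$, a path from $c$ to $d$, and a non-empty path from $d$ to $d$, one edge at a time. This takes non-deterministic exponential space. We conclude by Savitch's theorem [8]: $\mathrm{NSPACE}(s)\subseteq\mathrm{DSPACE}(s^2)$ for space-constructible $s(n)\ge\log n$. ∎

By Lemmas 3 and 4, the coalition wins if and only if $c_0$ is live. This proves item 1.

### 3.3 Synthesizing a winning coalition strategy

**Proposition 5.** If the coalition wins, then a winning strategy with at most $|V|!$ memory states can be computed in exponential space.

*Proof.* Starting from $c_0$, always follow the edge with the lexicographically least column among those that lead to a live configuration. Such an edge exists at every live configuration. This gives an infinite path $c_0\xrightarrow{\alpha_1}c_1\xrightarrow{\alpha_2}\cdots$, and hence a safe table $\tau$.

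Let $N$ be the number of configurations. Each edge of the path depends only on its source, so $c_{N+\ell}=c_N$ for some $1\le\ell\le N$, and the columns of $\tau$ are

$$\alpha_1\cdots\alpha_N\,(\alpha_{N+1}\cdots\alpha_{N+\ell})^\omega .$$

To output $\tau(p)$, follow the path for $N$ steps, store $c_N$, and continue until it recurs, printing entry $p$ of each column. The counter has exponentially many bits, and each step takes exponential space by Lemma 4. Lemma 3 supplies the rest of the strategy. ∎

This proves item 2. The next proposition gives item 3.

**Proposition 6.** For every $n\geq1$ there is a non-deterministic game $\mathcal G_n$, with two actions, $2n+4$ vertices and DFAs of $O(n)$ states, in which the coalition wins but needs at least $2^n$ memory states.

*Proof.* Let $\Sigma=\{0,1\}$. Layer $0$ consists of $v_0$. For $1\le i\le n$, layer $i$ consists of two vertices $(i,0)$ and $(i,1)$. There are also a vertex $f$ and two sinks $\top,\bot$. Only $\bot$ is unsafe. The edges are as follows.

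| From | To | Label |
|---|---|---|
| each vertex of layer $i-1$ | $(i,b)$ | the words of length other than $2i+b$ |
| each vertex of layer $n$ | $f$ | $\Sigma^+$ |
| $f$ | $\bot$ | $\bigcup_{i=1}^n\big(\Sigma^{2i-1}0\ \cup\ \Sigma^{2i-1}1\Sigma\big)$ |
| each vertex except $\bot$ | $\top$ | $\Sigma^+$ |

The last row only serves to make the arena complete. Each DFA needs only to count up to $2n+2$ and remember the last two letters.

For $x\in\{0,1\}^n$, put

$$h_x=v_0\,(1,x[1])\cdots(n,x[n])\,f,\qquad K(x)=\{2i+x[i]:1\le i\le n\}.$$

The $h_x$ are all the paths from $v_0$ to $f$. Under any strategy $\sigma$, the history $h_x$ is $k$-consistent exactly when $k\notin K(x)$.

Let $y\in\{0,1\}^n$ consist of the letters of $\sigma(h_x)$ at positions $2,4,\dots,2n$. After $h_x$, the edge to $\bot$ can be taken exactly when $k\in K(y)$. So $\sigma$ avoids $\bot$ after $h_x$ for all $k$ if and only if $K(y)\subseteq K(x)$, that is, if and only if $y=x$.

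Thus winning strategies exist, and each of them plays $2^n$ different words at $f$. A strategy with memory $M$ plays at most $|M|$ different words there. ∎

### 3.4 PSPACE lower bound

A *monitor* is a DFA with a single rejecting state, which it never leaves. It *fails* when it enters that state. An infinite word *passes* the monitor if no prefix makes it fail.

**Proposition 7.** The safety coalition problem is PSPACE-hard, even for deterministic arenas in which every vertex except $v_0$ is a sink.

*Proof.* Fix a language $L$ in PSPACE. Take a deterministic one-tape machine deciding $L$ in polynomial space, and make it loop in place when it accepts. On input $z$, the resulting machine $T$ uses cells $1,\dots,n$, with $n$ polynomial in $|z|$, and runs forever if and only if $z\in L$.

Let $\Sigma$ be the set of *steps* $(q,a,j)$, meaning "in state $q$, read symbol $a$ in cell $j$", for which $T$ has a transition that keeps the head within these cells. We define $n+1$ monitors, initialized according to the initial configuration of $T$ on $z$.

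- $A_0$ stores the state and the head position. On $(q,a,j)$ it fails if it does not store $(q,j)$. Otherwise it stores the new state and position.
- For $1\le i\le n$, $A_i$ stores the content of cell $i$, and ignores the steps with $j\ne i$. On $(q,a,i)$ it fails if it does not store $a$. Otherwise it stores the symbol written.

Suppose the monitors jointly store a configuration of $T$. They all survive a letter exactly when it is the step that $T$ takes from that configuration, and they then store the next configuration. Hence some infinite word passes all the monitors if and only if $T$ runs forever.

The arena consists of the safe vertex $v_0$, safe sinks $\top_0,\dots,\top_n$, and unsafe sinks $\bot_0,\dots,\bot_n$. From $v_0$, a word whose length is $i$ modulo $n+1$ leads to $\bot_i$ if $A_i$ fails on it, and to $\top_i$ otherwise. This arena is complete and deterministic, and its DFAs can be built in polynomial time.

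If $A_i$ fails on a prefix of $\sigma(v_0)$, then it fails on all longer prefixes, including one of length $i$ modulo $n+1$. So $\sigma$ is winning exactly when $\sigma(v_0)$ passes all the monitors. The coalition therefore wins if and only if $z\in L$. ∎

This proves item 4 and completes the proof of Theorem 2.

## 4 Supplement: EXPSPACE lower bound

Proposition 7 uses one monitor per tape cell. In Proposition 6, a single vertex is reached by $2^n$ histories, and the move played there must spell out the history. Together, these constructions let one monitor check $2^n$ cells.

**Theorem 8.** On general, possibly non-deterministic, arenas, the safety coalition problem is EXPSPACE-complete.

Fix $L$ in EXPSPACE. From an input $z$ we can compute in polynomial time a number $n\geq 1$, in unary, and a deterministic one-tape machine $T$ with the following properties. Started in cell $0$ of a blank tape, $T$ stays within cells $0,\dots,2^n-1$, and it runs forever if and only if $z\in L$. (It writes $z$, decides $L$, and loops on acceptance.)

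Let $B$ be the set of triples $(q,a,\beta)$ such that $T$ has a transition on state $q$ and symbol $a$, and $\beta$ is a bit. For $s\in B^\omega$ and $y\in\{0,1\}^\omega$, let $s\otimes y$ be the word of pairs $(s[t],y[t])$.

**Lemma 9.** One can build in polynomial time a monitor $D$ over $B\times\{0,1\}$ with the following property: $T$ runs forever if and only if there is $s\in B^\omega$ such that $s\otimes x^\omega$ passes $D$ for every $x\in\{0,1\}^n$.

*Proof.* View $n$-bit words as numbers, least significant bit first. Cut $s$ into blocks of $n$ letters. A block *announces* the step $(q,a,j)$, where $q$ and $a$ come from its first letter and $j$ is formed by its $n$ bits.

The monitor reads each block alongside a copy of $x$. With a constant number of flags and carry bits, it can therefore tell which of $j=0$, $j=x-1$, $j=x$ and $j=x+1$ hold. It stores one tape symbol, initially blank, and fails when one of the following conditions is violated.

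- **(a)** The first block announces the initial state and position $0$.
- **(b)** Suppose a block announces $(q,a,x)$, and the transition on $(q,a)$ enters $q'$, writes $a'$ and moves by $d\in\{-1,0,1\}$. Then $a$ is the stored symbol, and the next block announces state $q'$ and position $x+d$.

After a block as in (b), the stored symbol becomes $a'$. Altogether, $D$ keeps a counter modulo $n$ and a constant number of machine states, symbols and bits. So it has polynomial size.

If $T$ runs forever, a word $s$ announcing its run satisfies (a) and (b) for every $x$.

Conversely, let $s$ satisfy (a) and (b) for every $x$. Assume that its first $r\ge0$ blocks announce the first $r$ steps of $T$, and let the next block announce $(q,a,j)$. Then $q$ and $j$ are the true state and position. This follows from (a) if $r=0$, and otherwise from (b) with $x$ the position of step $r$. For $x=j$, the stored symbol is the true content of cell $j$, so $a$ is correct by (b). By the definition of $B$, step $r+1$ exists and equals $(q,a,j)$. By induction, $T$ runs forever. ∎

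*Proof of Theorem 8.* Only hardness remains to be shown. Rename the elements of $B$ as $2,\dots,m-1$, and let $\Sigma=B\times\{0,1\}$. The *sample* of a finite or infinite word $w$ is $w[m]\,w[2m]\,w[3m]\cdots$.

Take the graph of $\mathcal G_n$ and rename its initial vertex $u$. Add a new safe initial vertex $v_0$, with edges to $u$ and $\top$. The edges into $f$ and $\top$, and the loop on $\bot$, are labelled $\Sigma^+$. A word $w$ of length $mt+r$, where $0\le r<m$, belongs to the label of

- the edge $v_0\to u$, unless $t\ge1$ and $r$ is the first component of $w[mt]$;
- an edge into $(i,b)$, unless $t\equiv i\pmod n$ and $r=b$;
- the edge $f\to\bot$, exactly when $D$ fails on the sample of $w$, or $t\ge1$ and $r$ is one of the two components of $w[mt]$.

A DFA for any of these labels stores the length modulo $mn$, the last sampled letter if there is one, and a state of $D$. So the game can be built in polynomial time.

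For an infinite word $e$ over $\{0,\dots,m-1\}$, now put $K(e)=\{mt+e[t]:t\ge1\}$. Fix a strategy $\sigma$, and let $s\in B^\omega$ consist of the first components of the sample of $\sigma(v_0)$. Let $h_x$ be the path to $f$ through the vertices $(i,x[i])$, and let $s'\otimes y$ be the sample of $\sigma(h_x)$.

No $k<m$ allows the edge $f\to\bot$. For $k\ge m$, the history $h_x$ is $k$-consistent exactly when $k\notin K(s)\cup K(x^\omega)$. There are infinitely many such $k$, since $m\geq3$, and a failure of $D$ is permanent. Therefore $\sigma$ avoids $\bot$ after $h_x$ for all $k$ if and only if

$$K(s')\cup K(y)\subseteq K(s)\cup K(x^\omega)\qquad\text{and}\qquad s'\otimes y\text{ passes }D.$$

Since $B$ and $\{0,1\}$ are disjoint, the inclusion says exactly that $s'=s$ and $y=x^\omega$. The samples of $\sigma(v_0)$ and of the $\sigma(h_x)$ can be chosen freely. So the coalition wins if and only if there is $s$ such that $s\otimes x^\omega$ passes $D$ for every $x$. By Lemma 9, this holds if and only if $z\in L$. ∎

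## 5 Future work

The reduction of Section 4 relies on non-determinism, which lets many histories be consistent with the same $k$. For deterministic arenas, our results only show that the problem is PSPACE-hard and in EXPSPACE.

Lemma 3 is specific to safety, because a strategy that forgets loops may repeat one forever. The coalition problem for reachability on arbitrary arenas is stated as open in [3].
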